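\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\gn}[1]{|\!|\!|#1|\!|\!|_{\bb}}
\DeclareMathOperator{\dist}{dist}

\title{Least-Squares Neural Network (LSNN) Method\\
for Linear Advection-Reaction Equation:\\
A Short Proof of the Estimate for Non-constant Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Choi, and Liu \cite{source} gave an a priori error estimate for the
least-squares ReLU neural network (LSNN) method when the solution of a linear
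advection-reaction equation has a non-constant jump. We give a short proof of
their theorem. A cutoff along the interface turns the solution into an $H^1$
function at an arbitrarily small cost in the graph norm, and $H^1$ functions
are easily approximated by networks. No piecewise linear approximation of the
jump is built, and no theorem representing piecewise linear functions by
networks is used. The proof applies in every dimension $d\ge2$ and gives
convergence at every depth $L\ge2$.
\end{abstract}

\section{Introduction}
A jump in the inflow data of a linear advection-reaction equation travels along
a streamline, and the reaction term changes its size on the way. A convergence
proof for a method with continuous trial functions has to approximate this
varying jump together with its derivative along the flow.

The LSNN method of Cai, Chen, and Liu \cite{ccl21} minimizes the least-squares
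functional of \cite{bochev,desterck} over ReLU neural network (NN) functions.
Constant jumps were analyzed in \cite{ccl21,ccl24}, and non-constant jumps in
\cite[Theorem~3.3]{source}. The argument in \cite{source} cuts each subdomain
into thin strips. On each strip it splits the jump into a constant, a linear
part, and a remainder, and estimates them separately. The local approximants
are glued into a continuous piecewise linear (CPWL) function, which the
representation theorem of \cite{arora} converts into a network of depth
$\lceil\log_2(d+1)\rceil+1$.

The purpose of this paper is to replace that construction by the product rule
\[
 (w-\theta w)_\bb=(1-\theta)\,w_\bb-w\,\theta_\bb ,
\]
where the subscript denotes the derivative along the velocity $\bb$. Since the
flow is tangent to the interface, a cutoff $\theta$ can vanish near the
interface while both $1-\theta$ and $\theta_\bb$ are small in $L^2$. Then
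$\theta w$ is close to $w$ and has no jump. How the jump varies plays no role.

The ingredients are classical. Our cutoff uses the fact that points in the
plane have zero $H^1$ capacity \cite[Chapter~4]{eg}, and Sobolev approximation
by two-layer networks goes back to \cite{hsw}; see also \cite{pinkus}. The
closest earlier approach is to deduce convergence of residual minimization from
stability, density of smooth functions, and universal approximation, as done by
Shin, Zhang, and Karniadakis \cite{szk} and, in a graph and trace norm, by
Pryer and Rekatsinas \cite{pr}. For a Lipschitz velocity, density of smooth
functions in the graph space is a theorem of Friedrichs type
\cite{friedrichs,jensen}. We do not use such a theorem. The velocity in
\cite{source} is discontinuous, and the cutoff supplies the required
approximation directly.

Section~\ref{sec:form} fixes notation, and Section~\ref{sec:err} proves the
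error estimate from an approximation theorem, whose proof is in the Appendix.
Section~\ref{sec:ex} contains three examples that the proof does not depend on,
and Section~\ref{sec:con} concludes.

\section{Problem formulation and the LSNN method}\label{sec:form}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary
$\Gamma$ and outer normal $\bm n$. The velocity $\bb$ and the reaction
coefficient $\gamma$ are bounded Borel functions on $\bar\Omega$. With
$\Gamma_-=\{\bx\in\Gamma:\bb\cdot\bm n<0\}$, $f\in L^2(\Omega)$, and
$g\in L^2(\Gamma_-)$, the problem is
\begin{equation}\label{pde}
 u_\bb+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_- .
\end{equation}
Write $\|\cdot\|$ for the $L^2(\Omega)$ norm, let
$V_\bb=\{v\in L^2(\Omega):v_\bb\in L^2(\Omega)\}$, and set
\[
 \gn{v}^2=\|v\|^2+\|v_\bb\|^2,\qquad
 \|v\|_{-\bb}^2=\int_{\Gamma_-}|\bb\cdot\bm n|\,v^2,\qquad
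 \|v\|_*=\gn{v}+\|v\|_{-\bb}.
\]
The solution $u\in V_\bb$ of \eqref{pde} minimizes the least-squares functional
\[
 \cL(v;\mathbf f)=\|v_\bb+\gamma v-f\|^2+\|v-g\|_{-\bb}^2
 =\cL(u-v;\mathbf 0),\qquad \mathbf f=(f,g).
\]
The LSNN theory presupposes that this formulation is well posed, in the sense
that $\cL(v;\mathbf 0)$ is equivalent to $\gn{v}^2$; see \cite[(2.9)]{ccl21}.
The two halves of this equivalence are, with constants $\alpha,C_t>0$,
\begin{align}
 \alpha\,\gn{v}^2&\le\cL(v;\mathbf 0),\label{coercive}\\
 \|v\|_{-\bb}&\le C_t\,\gn{v}.\label{trace}
\end{align}
We assume \eqref{coercive}, and use it only for the error of the method.
Section~\ref{sec:pc} verifies it for the two-subdomain configuration of
\cite{source}. Inequality \eqref{trace} is needed only in
Theorem~\ref{main}(b).

Let $\sigma(t)=\max\{t,0\}$. A ReLU NN function of depth $L\ge2$ is a
composition $A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1$ from
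$\R^d$ to $\R$, with affine maps $A_l$ and with $\sigma$ acting componentwise.
Let $\cM(L,n)$ consist of those with $n$ hidden neurons in total. The two-layer
functions $c_0+\sum_j c_j\sigma(\bm\omega_j\cdot\bx-b_j)$, of all sizes, form a
linear space.

\begin{proposition}\label{sum}
Let $p\in\cM(2,k)$ and $v\in\cM(L',m)$, where $2\le L'\le L$. Then
$p\in\cM(L,n)$ for $n\ge k+4L$, and $p+v\in\cM(L,n)$ for $n\ge k+4L+m$.
\end{proposition}

\begin{proof}
Applying $t=\sigma(t)-\sigma(-t)$ to the output adds one layer and two neurons.
Bring both networks to depth $L$ in this way, and place them side by side to
form the sum. Surplus neurons receive zero weights.
\end{proof}

An LSNN approximation is a function $u_N\in\cM(L,n)$ such that
\begin{equation}\label{lsnn}
 \cL(u_N;\mathbf f)=\min_{v\in\cM(L,n)}\cL(v;\mathbf f).
\end{equation}

\section{Error estimates}\label{sec:err}
In \cite[Section~3]{source}, $d=2$ and $\bb$ has a fixed direction, with
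possibly varying magnitude, on each of finitely many subdomains $\Upsilon_i$.
The interface $I$ is the streamline from the point where $g$ jumps. It is a
polygonal line running through successive subdomains, and $u$ is piecewise
smooth with its only jump across $I$. The solution is written as
\begin{equation}\label{split}
 u=\hat u+\chi .
\end{equation}
On each $\Upsilon_i$, the function $\chi$ vanishes on one side of $I$. On the
other side it equals $a=u_1-u_2$, where $u_1,u_2$ solve the equation with
constant inflow values $\alpha_1,\alpha_2$, the one-sided values of $u$ where
$I$ enters $\Upsilon_i$. Thus $\chi$ carries the jump.

We use only the following property of this geometry, stated for any $d\ge2$.
\begin{itemize}
\item[(G)] The interface $I$ is a finite union of compact $(d-1)$-dimensional
polytopes, and $I\cap\Gamma$ has surface measure zero. There is a union $Z$ of
$J\ge1$ affine subspaces of dimension $d-2$ such that, near each point of
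$(I\cap\bar\Omega)\setminus Z$, the set $I$ coincides with a hyperplane to
which $\bb$ is parallel.
\end{itemize}
In the setting above, $Z$ consists of the two ends of $I$ and the points where
$I$ meets the boundaries of the subdomains. Define
\[
 W=L^\infty(\Omega)\cap H^1(\Omega\setminus I).
\]
This space contains every piecewise smooth function that jumps only across $I$,
and in particular $u$. A function $w\in W$ has $w_\bb=\bb\cdot\nabla w$ off $I$
and a bounded trace on $\Gamma\setminus I$. The next theorem is proved in the
Appendix.

\begin{theorem}\label{approx}
Assume {\rm(G)}. For every $w\in W$ and $\varepsilon>0$ there is a two-layer
ReLU NN function $p$ with $\|w-p\|_*\le\varepsilon$.
\end{theorem}

\begin{remark}\label{rough}
Two-layer functions are CPWL, so the choice $w=\chi$ on one subdomain gives
\cite[Theorem~3.1]{source}. Smoothness of the coefficients is not needed for
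this. On the model square $(0,1)^2$ of \cite{source}, with $\bb=(0,v_2)$ and
$\kappa=\gamma/v_2$, we have
$a=(\alpha_1-\alpha_2)\exp(-\int_0^y\kappa(x,t)\,dt)$. If $\kappa$ is merely
continuous on $[0,1]^2$, approximating it uniformly by polynomials exhibits
$\chi$ as a $\|\cdot\|_*$-limit of elements of $W$. Theorem~\ref{approx} passes
to such limits by the triangle inequality.
\end{remark}

The first assertion of the following theorem is \cite[Theorem~3.3]{source}.

\begin{theorem}\label{main}
Assume {\rm(G)} and \eqref{coercive}. Let $u\in W$ and $u_N$ solve \eqref{pde}
and \eqref{lsnn}, and let $L\ge L_0:=\lceil\log_2(d+1)\rceil+1$. For any
$\varepsilon_2,\varepsilon_3>0$ there is an integer $\hat n$ such that, for all
$n\ge\hat n+L_0$,
\begin{equation}\label{est}
 \gn{u-u_N}\le C\Big(\sqrt{\varepsilon_2}+\sqrt{\varepsilon_3}
 +\inf_{v\in\cM(L_0,\,n-\hat n)}\gn{\hat u-v}\Big),
\end{equation}
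with $C$ independent of $u$, $\varepsilon_2$, $\varepsilon_3$, $L$, and $n$.
More precisely:
\begin{itemize}
\item[\rm(a)] One can choose $\hat n$ so that \eqref{est} holds without the
infimum. This is true for every $L\ge2$.
\item[\rm(b)] If \eqref{trace} holds and $\chi$ lies in $W$ or its
$\|\cdot\|_*$-closure, then \eqref{est} holds with an $\hat n$ that depends on
$u$ only through $\chi$. Here $u\in V_\bb$ suffices.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\varepsilon=\sqrt{\varepsilon_2}+\sqrt{\varepsilon_3}$ and
$C_0=(1+\|\gamma\|_\infty)/\sqrt\alpha$. We begin with the usual C\'ea argument
(cf.\ \cite{ccl21}). By \eqref{coercive} and \eqref{lsnn}, every $z\in\cM(L,n)$
satisfies
\begin{equation}\label{cea}
 \gn{u-u_N}\le\alpha^{-1/2}\cL(u-u_N;\mathbf 0)^{1/2}
 \le\alpha^{-1/2}\cL(u-z;\mathbf 0)^{1/2}\le C_0\|u-z\|_* .
\end{equation}

(a) Theorem~\ref{approx} gives $p\in\cM(2,k)$ with $\|u-p\|_*\le\varepsilon$.
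Set $\hat n=k+4L$. By Proposition~\ref{sum} we may take $z=p$ in \eqref{cea},
so $\gn{u-u_N}\le C_0\varepsilon$. This proves (a), and hence \eqref{est}.

(b) Take instead $p\in\cM(2,k)$ with $\|\chi-p\|_*\le\varepsilon$, and set
$\hat n=k+4L$. For each $v\in\cM(L_0,n-\hat n)$, Proposition~\ref{sum} allows
$z=p+v$ in \eqref{cea}. By \eqref{split} and \eqref{trace},
\[
 \|u-z\|_*\le\|\chi-p\|_*+\|\hat u-v\|_*
 \le\varepsilon+(1+C_t)\gn{\hat u-v}.
\]
Taking the infimum over $v$ gives \eqref{est} with $C=C_0(1+C_t)$.
\end{proof}

\section{Examples}\label{sec:ex}
We now relate the theorem to the test problems of \cite[Section~4]{source}.

\subsection{A velocity field with two directions}\label{sec:pc}
Suppose that a hyperplane with normal $\bm\xi$ separates $\Upsilon_1$ from
$\Upsilon_2$, and that the flow crosses it: $b:=\bb\cdot\bm\xi\ge b_0>0$. The
field $\bb/b$ is constant on each side and its normal components agree, so it
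is divergence free. Let $\lambda=1+\|\gamma/b\|_\infty$ and
$\mu=e^{-2\lambda\bm\xi\cdot\bx}$. For Lipschitz $v$, the divergence theorem
applied to $\mu v^2\bb/b$ gives the standard weighted energy identity
\begin{equation}\label{energy}
 \int_\Omega\frac{\mu}{b}\,(v_\bb+\gamma v)\,v
 =\int_\Omega\mu\Big(\lambda+\frac{\gamma}{b}\Big)v^2
 +\frac12\int_\Gamma\frac{\mu}{b}\,(\bb\cdot\bm n)\,v^2 .
\end{equation}
Hence $\|v\|^2\le C(\|v_\bb+\gamma v\|\,\|v\|+\|v\|_{-\bb}^2)$. Young's
inequality and $\|v_\bb\|\le\|v_\bb+\gamma v\|+\|\gamma\|_\infty\|v\|$ now
yield \eqref{coercive} for Lipschitz $v$. By Theorem~\ref{approx} it extends to
$W$, which contains $u-u_N$. So here \eqref{est} and Theorem~\ref{main}(a) need
no stability hypothesis. This covers test problems 1--4 and the
three-dimensional problem 6.

It is useful that (a) avoids \eqref{trace}, which is known to fail in some
cases where the inflow and outflow boundaries touch (cf.\ \cite{ern}). For
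instance, on $(0,1)^2$ with $\bb=(-1,1)$, the function $v=\sigma(1-(x+y)/h)$,
$0<h<1$, has $\gn{v}^2=h^2/12$ and $\|v\|_{-\bb}^2=h/3$.

\subsection{A curved interface}
Let $d=2$, let $\bb$ be Lipschitz, and let $I\subset\bar\Omega$ be a $C^1$ arc
tangent to $\bb$ that meets $\Gamma$ only at its ends. In the proof of
Lemma~\ref{cutoff}, let $Z$ be the set of ends and take
$U=\{\rho<\dist(\cdot,Z)\}$. For almost every $\bx\in U\cap\Omega$, the vector
$\nabla\rho(\bx)$ is a unit normal to $I$ at the nearest point $\bx'$, so
\[
 |\rho_\bb(\bx)|=|(\bb(\bx)-\bb(\bx'))\cdot\nabla\rho(\bx)|
 \le\operatorname{Lip}(\bb)\,\rho(\bx).
\]
The term $\eta\phi_\bb$ in that proof is then bounded by
$2\operatorname{Lip}(\bb)$ and supported in $\{\rho\le2\delta\}$, so it tends
to zero in $L^2$. Theorems~\ref{approx} and~\ref{main} therefore remain valid.
This covers test problem 5, which \cite{source} treats only numerically. Its
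field $\bb=(1,2x)$ is divergence free, so \eqref{energy} holds with
$\bm\xi=(1,0)$.

\subsection{An explicit network for a cylindrical jump}\label{sec:explicit}
Like the statement in \cite{source}, Theorem~\ref{main} gives no bound on
$\hat n$. One is easily obtained on the model square when $\bb=(0,v_2)$ and
$\chi=a(y)\mathbf 1_{\{x<x_0\}}$ with $a\in C^2[0,1]$. Let $q(y)$ be the
piecewise linear interpolant of $a$ at the nodes $j/m$, and put
\[
 p=\sigma(t+q)-\sigma(t),\qquad t=\|a\|_\infty\,(x_0-x)/\varepsilon_2 .
\]
Such differences of two neurons are a known source of discontinuous limits of
networks; see \cite{dk}. On the square, $p$ is a 2--$(m+1)$--2--1 network with
first layer $\sigma(x)$ and $\sigma(y-j/m)$, $0\le j<m$. It equals $q$ for
$x\le x_0-\varepsilon_2$ and $0$ for $x\ge x_0+\varepsilon_2$. In between,
$|p|\le\|a\|_\infty$ and $|p_y|\le\|a'\|_\infty$, because $\sigma$ is
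1-Lipschitz and $t_y=0$. Since $\|a-q\|_{W^{1,\infty}}\le C/m$, we obtain
$\|\chi-p\|_*\le C(\sqrt{\varepsilon_2}+1/m)$ with $m+3$ neurons.

\section{Conclusion}\label{sec:con}
The LSNN error estimate for non-constant jumps follows from a cutoff along the
interface and the approximation of $H^1$ functions. Convergence already holds
with one hidden layer. This does not conflict with the better performance of
three-layer networks observed in \cite{source}, which concerns networks of a
given size. Apart from Section~\ref{sec:explicit}, we make no claim about the
number of neurons required.

\appendix
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}
\section*{Appendix. The proof of Theorem~\ref{approx}}
We use two textbook facts about a bounded Lipschitz domain
\cite[Sections~4.2--4.4]{eg}: restrictions of $C_c^\infty(\R^d)$ functions are
dense in $H^1(\Omega)$, and the trace map $H^1(\Omega)\to L^2(\Gamma)$ is
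bounded.

\begin{lemma}\label{cutoff}
Assume {\rm(G)}. There are Lipschitz functions $\theta_s:\bar\Omega\to[0,1]$,
$0<s<1$, each vanishing near $I$, such that $\theta_s\to1$ pointwise off
$I\cup Z$ and $\|(\theta_s)_\bb\|\to0$ as $s\to0$.
\end{lemma}

\begin{proof}
We first cut off $Z$. Choose $D\ge\operatorname{diam}\Omega$ so that $\Omega$
lies within distance $D$ of each of the $J$ subspaces in $Z$, and set
\[
 r=\dist(\cdot,Z)/D,\qquad \eta=\sigma(r^s-s).
\]
Then $\eta$ is Lipschitz, $0\le\eta\le1$, and $|\nabla\eta|\le sr^{s-1}/D$.
Polar coordinates around each subspace give
\[
 \|\nabla\eta\|^2\le2\pi JD^{d-2}s^2\int_0^1t^{2s-1}\,dt=\pi JD^{d-2}s .
\]

Next let $\rho=\dist(\cdot,I)$. By (G), near each point of
$(I\cap\bar\Omega)\setminus Z$ the function $\rho$ is the distance to a
hyperplane parallel to $\bb$. So $\rho_\bb=0$ almost everywhere in
$U\cap\Omega$, for some open $U\supset(I\cap\bar\Omega)\setminus Z$. The
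compact set $\{\bx\in\bar\Omega:r^s\ge s\}\setminus U$ does not meet $I$, so
$\rho>2\delta$ on it for some $\delta\in(0,s)$. Put
\[
 \phi=\min\{1,\sigma(\rho/\delta-1)\},\qquad\theta_s=\eta\phi .
\]
At almost every point of $\Omega$ we have $\eta=0$, or $\rho_\bb=0$, or
$\rho>2\delta$. In each case $\eta\phi_\bb=0$, and therefore
\[
 \|(\theta_s)_\bb\|=\|\phi\,\eta_\bb\|\le\|\bb\|_\infty\|\nabla\eta\|\to0 .
\]
Finally, $\theta_s=0$ where $\rho\le\delta$. At a fixed point off $I\cup Z$,
$\theta_s=r^s-s$ for all small $s$, and this tends to $1$.
\end{proof}

The second lemma is classical \cite{hsw,pinkus}; we include a proof.

\begin{lemma}\label{dense}
Two-layer ReLU NN functions are dense in $H^1(\Omega)$.
\end{lemma}

\begin{proof}
A function in $C_c^\infty(\R^d)$ is the $C^1$ limit of its Fourier sums on a
large cube containing $\bar\Omega$ and its support. By linearity it suffices to
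approximate $h(\bm\omega\cdot\bx)$, with $h=\sin$ or $h=\cos$. On a bounded
interval containing the range of $\bm\omega\cdot\bx$, the piecewise linear
interpolants $h_m$ of $h$ on uniform grids converge to $h$ in $W^{1,\infty}$.
Each has the form $c_0+\sum_jc_j\sigma(t-t_j)$ there. Thus the
$h_m(\bm\omega\cdot\bx)$ are two-layer functions converging to
$h(\bm\omega\cdot\bx)$ in $H^1(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
Since $\theta_s$ is Lipschitz and vanishes near $I$, we have
$\theta_sw\in H^1(\Omega)$. By the product rule,
\[
 \|w-\theta_sw\|_*\le\|(1-\theta_s)w\|+\|(1-\theta_s)w_\bb\|
 +\|(1-\theta_s)w\|_{-\bb}+\|w\|_\infty\|(\theta_s)_\bb\| .
\]
The set $I\cup Z$ is null both in $\Omega$ and in $\Gamma$, so the first three
terms tend to zero by dominated convergence. The last tends to zero by
Lemma~\ref{cutoff}. Fix $s$ with $\|w-\theta_sw\|_*\le\varepsilon/2$. By the
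trace theorem, $\|\cdot\|_*\le C\|\cdot\|_{H^1(\Omega)}$, so Lemma~\ref{dense}
gives a two-layer $p$ with $\|\theta_sw-p\|_*\le\varepsilon/2$. Hence
$\|w-p\|_*\le\varepsilon$.
\end{proof}

\end{document}
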